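# Polynomial-time minimization of piecewise convex functions with an unknown partition

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider a locally Lipschitz function on $\mathbb R^n$ that is convex on each of $m$ closed convex regions covering the space. The regions are unknown and only function values are available. We give a randomized method that finds a point minimizing the function within $\varepsilon$ on every region containing that point, in time polynomial in $n$, $m$ and $\log(1/\varepsilon)$. For $\varepsilon=0$, this property characterizes local minimizers. The same point can be made Goldstein stationary, with polylogarithmic dependence on both tolerances. No smoothness, growth condition or interiority of minimizers is required, and the results also hold for the minimum of $m$ unknown convex functions. The main tool is a sampling theorem: on an arbitrary bounded Borel set, an ensemble random walk started in a ball becomes nearly uniform on every convex subset in polynomial time. We also show that approaching an exact local minimizer can require exponentially many queries, already for $m=n+1$.

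**keywords:** piecewise convexity; oracle complexity; derivative-free optimization; Goldstein stationarity; random walks.

**AMS subject classifications:** 90C26, 90C56, 90C60, 65C05.

## 1 Introduction

A convex function can be minimized from its values in time polynomial in the dimension and in the number of digits of accuracy. Many nonconvex objectives are assembled from finitely many convex pieces. If the pieces can be accessed separately, each is a convex program. If the objective is a black box, one does not know where the pieces meet, or even whether two evaluations came from the same piece. We ask whether polynomial-time minimization remains possible in this situation.

Piecewise convex programs go back to Louveaux [21], and minima of finitely many convex functions appear under a similar name in [12]. Ferreira, Gonçalves and Melo [11] recently analyzed an inexact proximal point method for piecewise star-convex functions that makes no use of the partition. They prove that an accumulation point interior to a region minimizes the objective on that region, and they obtain rates once the iterates have settled there. Their bounds count proximal steps, each of which is a nonconvex problem. The time needed to settle is not estimated, and a stationary point on the boundary between regions may fail to minimize any of them. Thus the total cost of reaching the minimum of a region was left open.

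For a single piece, polynomial bounds are known in the convex case [4,19] and in the star-convex case [18]. For general Lipschitz functions, randomized methods compute Goldstein stationary points at a cost polynomial in the reciprocals of the tolerances [9,24], and hence exponential in the number of digits. Deterministic methods need exponentially many queries in the dimension [10], unless there is further structure such as a difference-of-convex representation [15]. Closest in spirit to our question, Zhang and Sra [25] treat functions with unknown smooth regions. They obtain linear convergence for convex objectives with quadratic growth and a sublinear rate for weakly convex ones. Piecewise convex functions may have concave kinks, so they need not be weakly convex. We know of no earlier bound for this class that is polynomial in the dimension, the number of pieces and the number of digits.

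We prove such a bound. Call a point an *$\varepsilon$-regional minimizer* if it minimizes the objective within $\varepsilon$ on every region containing it. Theorem 4.2 shows that one can be found, with any fixed probability less than one, in time
$$
\operatorname{poly}\big(n,\ m,\ \log(LR/\varepsilon)\big),
$$
where $L$ is a Lipschitz constant and $R$ bounds the initial sublevel set. Corollary 5.1 adds Goldstein stationarity, again with polylogarithmic dependence on the tolerances. Proposition 6.1 shows that the conclusion cannot be strengthened to proximity to an exact local minimizer.

The method repeatedly samples a sublevel set and lowers the level, as in pure adaptive search [22] and the random-walk method of [4]. Here a sublevel set is a union of $m$ unknown convex sets. It may be disconnected, so samplers that rely on isoperimetry, such as [23], do not apply. Moreover, its convex parts may be exponentially thin in different directions, so no single preconditioner suits them all. We use the stretch move of Goodman and Weare [13], in which one walker of an ensemble moves along the line through another. Walkers in a common convex subset supply each other with directions adapted to that subset, although the algorithm never identifies them. Theorem 4.1 shows that the output is nearly uniform on *every* convex subset, whatever the shape of the ambient set.

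Two known ideas enter the proof. The first is that bounded entropy forces a slowly mixing chain to be locally stationary at a random time [3,5,20]. The second combines maximum-volume bases [2] with the symmetry argument of random sampling in linear programming [7]. We join them through a Poincaré inequality for contractions and a volume estimate. Together, these force the walkers to spread over any convex subset that they occupy with noticeable probability.

Section 2 collects the tools, and Section 3 defines the function class and the solution concept. Section 4 states the method, with the sampling theorem in Section 4.1 and the complexity analysis in Section 4.2. Section 5 gives applications, Section 6 the lower bound, and Section 7 the questions that remain open.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $B(x,r)$ for a closed ball and $\operatorname{vol}$ for Lebesgue measure. A *convex body* is a compact convex set with nonempty interior. Running times refer to the real-number model, in which function evaluations, arithmetic operations and scalar random draws have unit cost.

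For a locally Lipschitz $f:\mathbb R^n\to\mathbb R$, let $\partial^c f$ be its Clarke subdifferential. A point $x$ is *$(\rho,\theta)$-stationary*, in the sense of Goldstein, if
$$
\operatorname{dist}\Big(0,\ \operatorname{conv}\bigcup_{y\in B(x,\rho)}\partial^c f(y)\Big)\le\theta .
$$
We use three published results.

**Theorem 2.1** ([6, Theorem 2.3.7]) *If $f$ is locally Lipschitz and $x,y\in\mathbb R^n$, then $f(y)-f(x)=g^\top(y-x)$ for some $g\in\partial^c f(z)$ with $z\in[x,y]$.*

**Theorem 2.2** ([1]) *Let $K$ be a convex body of diameter at most $d$, let $u\in C^1(\mathbb R^n)$, and let $a$ be the mean of $u$ on $K$. Then $\int_K|u-a|\le\frac d2\int_K\|\nabla u\|$.*

By a linear change of variables, Theorem 2.2 holds for any norm induced by an inner product, with the gradient measured in the dual norm.

**Theorem 2.3** (Pinsker's inequality, [8, Lemma 11.6.1]) *If $p$ and $p'$ are probability densities with respect to a measure $\nu$, then $\int|p-p'|\,d\nu\le\big(2\int p\ln(p/p')\,d\nu\big)^{1/2}$.*

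Throughout, we set $z_*:=1-1/(2n)$. Bernoulli's inequality gives
$$
z_*^n\ge 1/2. \tag{1}
$$
The first lemma says that a long convex body has little of its volume near any one point.

**Lemma 2.1** *Let $K$ be a convex body, $c\in K$ and $M\ge1$. Let $W_t$ be the closed ball of radius $t$ about $c$ in an arbitrary norm. If $K\not\subset W_M$, then*
$$
\operatorname{vol}(K\cap W_1)\le\frac{12n}{M}\operatorname{vol}(K\cap W_M).
$$

*Proof* By convexity, some $s\in K$ has distance exactly $M$ from $c$. For integers $0\le j\le M/(6n)$, put $t_j:=3j/M\le1/(2n)$ and
$$
A_j:=(1-t_j)(K\cap W_1)+t_js\subset K\cap W_M .
$$
The distance from $c$ to any point of $A_j$ lies in $[3j-1,3j+1]$, so these sets are disjoint. There are at least $M/(6n)$ of them. By (1), each has volume at least $\frac12\operatorname{vol}(K\cap W_1)$. □

The second lemma says that a function which changes little under contractions toward the vertices of a simplex is nearly constant. For a convex body $K$, a point $y\in K$ and a bounded Borel function $u$ on $K$, define
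$$
D_K(u,y):=\int_K\int_{z_*}^1\big|u\big(y+z(x-y)\big)-u(x)\big|\,dz\,dx .
$$
Let $\Sigma$ be a nondegenerate simplex with vertices $y_0,\dots,y_n$. Each $v\in\mathbb R^n$ has a unique representation $v=\sum_jb_j(v)y_j$ with $\sum_jb_j(v)=0$. The map $b:\mathbb R^n\to\mathbb R^{n+1}$ is linear, and $\|v\|_\Sigma:=\|b(v)\|$ is a norm induced by an inner product.

**Lemma 2.2** *Let $K\supset\Sigma$ be a convex body of diameter at most $d$ in the norm $\|\cdot\|_\Sigma$. For every bounded Borel function $u:K\to[0,\infty)$, there exists $a\ge0$ such that*
$$
\int_K|u-a|\le33\,d\,(n+1)^5\sum_{j=0}^nD_K(u,y_j).
$$

*Proof* Denote the sum on the right by $D$, extend $u$ by zero, and put $h:=1/(2n(n+1))$. For $w\in\mathbb R^{n+1}$, define
$$
s(w):=\sum_jw_j,\qquad\Phi_w(x):=(1-s(w))x+\sum_jw_jy_j .
$$
We first claim that
$$
\mathbb E\int_K|u(\Phi_w(x))-u(x)|\,dx\le\frac{4D}{h} \tag{2}
$$
whenever $w_0,\dots,w_n$ are independent, take values in $[0,h]$, and have densities bounded by $2/h$.

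Indeed, put $\pi_j:=1-\sum_{i>j}w_i\in[z_*,1]$ for $-1\le j\le n$. For $0\le j\le n$, put
$$
z_j:=\pi_{j-1}/\pi_j=1-w_j/\pi_j\in[z_*,1].
$$
Let $x^0:=x$ and $x^{j+1}:=y_j+z_j(x^j-y_j)$. Then $\pi_jx^{j+1}=\pi_{j-1}x^j+w_jy_j$, and hence $x^{n+1}=\Phi_w(x)$. For fixed $w$, the affine map $x\mapsto x^j$ sends $K$ into $K$ and has Jacobian $(\pi_{-1}/\pi_{j-1})^n\ge1/2$. Therefore
$$
\int_K|u(x^{j+1})-u(x^j)|\,dx\le2\int_K\big|u\big(y_j+z_j(x-y_j)\big)-u(x)\big|\,dx .
$$
Conditionally on $(w_i)_{i>j}$, the variable $z_j$ has density at most $2/h$. Taking expectations and summing over $j$ proves (2).

Now let $\psi(t):=(2/h)\sin^2(\pi t/h)$ on $[0,h]$, and let $\psi:=0$ elsewhere. This function is continuously differentiable. Both $\psi$ and $(h/4)|\psi'|$ are probability densities bounded by $2/h$. Define
$$
\Psi(w):=\prod_{j=0}^n\psi(w_j),\qquad\bar u(x):=\int u(\Phi_w(x))\Psi(w)\,dw .
$$
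By (2), we have $\int_K|\bar u-u|\le4D/h$.

To differentiate $\bar u$, note that $\Phi_w(x+v)=\Phi_{w'}(x)$ for $w':=w+(1-s(w))b(v)$. Since $\sum_jb_j(v)=0$, the affine map $w\mapsto w'$ preserves $s$ and has determinant one. Thus
$$
\bar u(x+v)=\int u(\Phi_w(x))\,\Psi\big(w-(1-s(w))b(v)\big)\,dw .
$$
The right-hand side is continuously differentiable in $v$. Hence $\bar u\in C^1(\mathbb R^n)$, and
$$
\nabla\bar u(x)^\top v=-\int\big[u(\Phi_w(x))-u(x)\big](1-s(w))\,\nabla\Psi(w)^\top b(v)\,dw .
$$
Subtracting $u(x)$ is legitimate because the same computation for the constant function $1$ gives derivative zero. If $\|v\|_\Sigma\le1$, then $|b_j(v)|\le1$ for all $j$. So the dual norm of $\nabla\bar u(x)$ is at most
$$
\sum_{j=0}^n\int|u(\Phi_w(x))-u(x)|\,|\partial_jΨ(w)|\,dw .
$$
Applying (2) to each product density $(h/4)|\partial_j\Psi|$, we see that the integral of this expression over $K$ is at most $16(n+1)D/h^2$. Let $a\ge0$ be the mean of $\bar u$ on $K$. Theorem 2.2 yields
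$$
\int_K|u-a|\le\frac{4D}h+\frac{8d(n+1)D}{h^2}\le33\,d\,(n+1)^5D,
$$
where we used $1/h\le2(n+1)^2$ and $d\ge\|y_1-y_0\|_\Sigma>1$. □

## 3 Piecewise convex functions

The following definition covers both usual meanings of piecewise convexity.

**Definition 3.1** A locally Lipschitz function $f:\mathbb R^n\to\mathbb R$ is *piecewise convex with at most $m$ pieces* if
$$
f=\min_{i\in I}f_i,\qquad|I|\le m,
$$
where each $f_i:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper, lower semicontinuous and convex. We write $f_i^*:=\inf f_i$ and $I(x):=\{i\in I:f_i(x)=f(x)\}$.

**Example 3.1** Suppose that the nonempty closed convex regions $\mathcal C_i$, $i\in I$, cover $\mathbb R^n$, and that $f$ is locally Lipschitz and convex on each of them. Let $f_i:=f$ on $\mathcal C_i$ and $f_i:=+\infty$ elsewhere. Then Definition 3.1 holds, with $f_i^*=\inf_{\mathcal C_i}f$ and $I(x)=\{i:x\in\mathcal C_i\}$. The regions may overlap and need not be polyhedral.

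**Definition 3.2** For $\varepsilon\ge0$, a point $x$ is an *$\varepsilon$-regional minimizer* if
$$
f(x)\le f_i^*+\varepsilon,\qquad\forall i\in I(x).
$$

The next statement is the counterpart of [11, Corollary 3.2] in this setting.

**Proposition 3.1** *A point is a local minimizer of a piecewise convex function if and only if it is a $0$-regional minimizer.*

*Proof* Let $x$ be a local minimizer and $i\in I(x)$. Near $x$ we have $f_i\ge f\ge f(x)=f_i(x)$, so $f_i(x)=f_i^*$ by convexity. Conversely, let $x$ be a $0$-regional minimizer. The pieces in $I(x)$ are at least $f(x)$ everywhere. The other pieces exceed $f(x)$ near $x$ by lower semicontinuity. □

**Remark 3.1** Stationarity does not imply regional minimality. The function $f(x)=(|x|-1)^2$ of [11, Remark 3.2] is convex on each half-line. The origin is Clarke stationary, but it is not an $\varepsilon$-regional minimizer for any $\varepsilon<1$.

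## 4 Ensemble level method

We work under the following quantitative form of level-boundedness.

**Assumption A** The function $f$ is piecewise convex with at most $m$ pieces and is $L$-Lipschitz on $B(x_0,2R)$. Moreover, $0<\varepsilon\le LR$ and
$$
\{x:f(x)\le f(x_0)+\varepsilon\}\subset B(x_0,R).
$$

The method receives $x_0,m,L,R,\varepsilon$ and a failure probability $\delta\in(0,1)$. It has no access to the pieces or to $I(x)$. Its subroutine is the stretch move of [13], made lazy and stopped at a random time.

---

**Algorithm 1** Ensemble walk

**Input:** A membership test for a set $S$, a ball $B(\bar x,r)\subset S$, and integers $N\ge2$ and $T\ge1$.

**Step 0. Initialization:** Draw $X_1,\dots,X_N$ uniformly from $B(\bar x,r)$ and $\tau$ uniformly from $\{0,\dots,T-1\}$, all independently.

**Step 1. Stretch moves:** Repeat the following $\tau$ times. With probability $1/2$, do nothing. Otherwise, draw an ordered pair of distinct indices $(j,l)$ uniformly, draw $z\in[1/2,2]$ with density $g(z):=1/\sqrt{2z}$, and set
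$$
x':=X_l+z(X_j-X_l).
$$
If $x'\in S$, replace $X_j$ by $x'$ with probability $\min\{1,z^{n-1}\}$.

**Step 2. Output:** Return $X_1$.

---

The parameters of the main method are
$$
\sigma:=\frac{\varepsilon}{2(n+1)},\qquad r:=\frac\sigma L,\qquad\eta:=\frac{\delta}{12m}, \tag{3}
$$
$$
N:=\Big\lceil\frac{3(n+1)}\eta\Big\rceil,\qquad T:=\Big\lceil4\cdot10^8\,N^7(n+1)^{10}\ln\frac Rr\Big\rceil, \tag{4}
$$
$$
J:=1+m\Big\lceil1+3(n+1)\ln\frac{4LR}\varepsilon\Big\rceil,\qquad q:=\Big\lceil\frac1\eta\ln\frac{2J}\delta\Big\rceil. \tag{5}
$$

---

**Algorithm 2** Ensemble level method

**Input:** A value oracle for $f$, and the data $x_0,m,L,R,\varepsilon,\delta$.

**Step 0. Initialization:** Compute (3)–(5) and set $k\leftarrow0$.

**Step 1. Sampling:** Put $\ell_k:=f(x_k)+\sigma$ and $S_k:=\{x:f(x)\le\ell_k\}$. Run Algorithm 1 independently $q$ times with input $S_k$, $B(x_k,r)$, $N$, $T$. Let $x_{k+1}$ be an output with the least value of $f$.

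**Step 2. Stopping test:** If $f(x_{k+1})>f(x_k)-\sigma$ or $k=J-1$, run Algorithm 1 once more with the same input and return its output $\hat x$.

**Step 3. Update:** Set $k\leftarrow k+1$ and go to Step 1.

---

Whenever Step 1 is reached, we have $f(x_k)\le f(x_0)$. Since $r\le R/4$ and $Lr=\sigma\le\varepsilon$, Assumption A gives
$$
B(x_k,r)\subset S_k\subset B(x_0,R). \tag{6}
$$
Hence the method is well defined. Each membership test costs one evaluation of $f$.

### 4.1 Uniformity on convex subsets

In this subsection, $S$ is any Borel set that contains $B(\bar x,r)$ and lies in a ball of radius $R>r$. We write configurations as $(x,Y)$, where $x$ is the first walker and $Y=(y_2,\dots,y_N)$.

The walk need not approach the uniform distribution on $S$. Nevertheless, its final density is almost unchanged by a single move.

**Lemma 4.1** *The final configuration of Algorithm 1 has a bounded Borel density $p$ on $S^N$ that is symmetric in the walkers. For every convex body $K\subset S$, the function*
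$$
D(Y):=\sum_{l:\ y_l\in K}D_K\big(p(\cdot,Y),y_l\big)
$$
*satisfies*
$$
\int_{S^{N-1}}D(Y)\,dY\le12N\sqrt{\frac{Nn\ln(R/r)}T}. \tag{7}
$$

*Proof* Let $Q$ be the transition kernel of a non-lazy step, so that one repetition in Step 1 has kernel $P=(\mathrm{Id}+Q)/2$. For fixed $y$, the involution $(x,z)\mapsto(y+z(x-y),1/z)$ has absolute Jacobian $z^{n-2}$. Since $g(1/z)=zg(z)$, we have
$$
g(1/z)\min\{1,z^{1-n}\}\,z^{n-2}=g(z)\min\{1,z^{n-1}\}.
$$
It follows that the measure $Q(X,dX')\,dX$ on $S^N\times S^N$ is symmetric, and so is $\nu:=P(X,dX')\,dX$. Thus the densities after $t$ repetitions satisfy $p_{t+1}(X)=\int p_t(X')P(X,dX')$. They are bounded, Borel and symmetric in the walkers. The same holds for $p=T^{-1}\sum_{t<T}p_t$.

Let $H_t:=-\int p_t\ln p_t$. The functions $(X,X')\mapsto p_t(X)$ and $(X,X')\mapsto p_{t+1}(X')$ are probability densities with respect to $\nu$. Under the first of them, $X'$ has density $p_{t+1}$. Their relative entropy is therefore $H_{t+1}-H_t$, and Theorem 2.3 gives
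$$
\frac12\int|p_t-p_{t+1}|+\frac12\iint|p_t(X)-p_{t+1}(X')|\,Q(X,dX')\,dX\le\sqrt{2(H_{t+1}-H_t)}.
$$
By the triangle inequality and the symmetry of $Q(X,dX')\,dX$,
$$
\mathcal E(p_t):=\iint|p_t(X)-p_t(X')|\,Q(X,dX')\,dX\le\sqrt{8(H_{t+1}-H_t)}.
$$
Now $H_0=N\ln\operatorname{vol}B(\bar x,r)$ and $H_T\le N\ln\operatorname{vol}S$, so $H_T-H_0\le Nn\ln(R/r)$. Convexity of $\mathcal E$ and the Cauchy–Schwarz inequality yield
$$
\mathcal E(p)\le\sqrt{8Nn\ln(R/r)/T}.
$$

Since $p$ is symmetric, conditioning the move on any particular pair $(j,l)$ leaves $\mathcal E(p)$ unchanged. Take the pair $(1,l)$ and restrict the integral to $x,y_l\in K$ and $z\in[z_*,1]$. The proposed point then belongs to $K\subset S$, and $g(z)z^{n-1}\ge1/4$ by (1). Hence
$$
\int_{\{Y:\ y_l\in K\}}D_K\big(p(\cdot,Y),y_l\big)\,dY\le4\,\mathcal E(p).
$$
Summing over $l$ and using $4\sqrt8\le12$ proves (7). □

Fix a convex body $K\subset S$. Let $\mathcal Y$ be the set of those $Y$ whose points in $K$ affinely span $\mathbb R^n$. For $Y\in\mathcal Y$, let $\Sigma(Y)$ be a simplex of largest volume with vertices among these points, with ties broken by the order of the indices. Let $c(Y)$ be its centroid, and define
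$$
W_t(Y):=\big\{x:\|x-c(Y)\|_{\Sigma(Y)}\le t\sqrt{n+1}\big\}.
$$
Note that $\Sigma(Y)\subset K\cap W_1(Y)$. For $Y\notin\mathcal Y$, put $W_t(Y):=\emptyset$. These objects occur only in the analysis. The next lemma shows that a walker in $K$ is rarely far from the others in this norm.

**Lemma 4.2** *If $(X_1,Y)$ has density $p$, then $\mathbb P\big(X_1\in K\setminus W_1(Y)\big)\le(n+1)/N$.*

*Proof* Almost surely, any $n+1$ walkers are affinely independent. Call a walker in $K$ *extreme* if at most $n+1$ walkers lie in $K$, or if it is a vertex of every largest-volume simplex formed by walkers in $K$. At most $n+1$ walkers are extreme. By symmetry, $X_1$ is extreme with probability at most $(n+1)/N$.

Suppose that $X_1\in K$ is not extreme. Then $Y\in\mathcal Y$, and $\Sigma(Y)$ still has largest volume when $X_1$ is allowed as a vertex. Let $\alpha\in\mathbb R^{n+1}$ be the barycentric coordinates of $X_1$ with respect to $\Sigma(Y)$. Replacing vertex $j$ by $X_1$ multiplies the volume by $|\alpha_j|$, so $|\alpha_j|\le1$. The vector $b(X_1-c(Y))$ is the orthogonal projection of $\alpha$ onto the vectors with zero sum. Its norm is therefore at most $\sqrt{n+1}$, that is, $X_1\in W_1(Y)$. □

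We can now prove the sampling theorem. Given the other walkers, the first is nearly uniform on the part of $K$ inside a large ellipsoid. If $K$ extended beyond that ellipsoid, the first walker would usually be far from the others, which Lemma 4.2 excludes.

**Theorem 4.1** *Let $S$ be a Borel set that contains $B(\bar x,r)$ and lies in a ball of radius $R>r$. Let $\eta\in(0,1)$, choose $N$ and $T$ by (4), and let $\mu$ be the law of the output of Algorithm 1. Then, for every convex body $K\subset S$ and every Borel set $A\subset K$,*
$$
\Big|\mu(A)-\frac{\operatorname{vol}A}{\operatorname{vol}K}\,\mu(K)\Big|\le\eta. \tag{8}
$$

*Proof* On $K$, define $\chi:=\mathbf 1_A-\operatorname{vol}A/\operatorname{vol}K$, so that $|\chi|\le1$ and $\int_K\chi=0$. The left-hand side of (8) equals $|\int F(Y)\,dY|$, where
$$
F(Y):=\int_K\chi(x)\,p(x,Y)\,dx .
$$
Put $M:=12N$ and $\beta(Y):=66M(n+1)^{11/2}D(Y)$. We claim that, for every $Y$,
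$$
|F(Y)|\le\int_{K\setminus W_1(Y)}p(x,Y)\,dx+\frac nN\int_Kp(x,Y)\,dx+2\beta(Y). \tag{9}
$$

For $Y\notin\mathcal Y$, the first term suffices. For $Y\in\mathcal Y$, put $K':=K\cap W_M(Y)$. This convex body contains $\Sigma(Y)$ and has diameter at most $2M\sqrt{n+1}$ in the norm $\|\cdot\|_{\Sigma(Y)}$. Since $D_{K'}\le D_K$, Lemma 2.2 provides $a\ge0$ such that
$$
\int_{K'}|p(x,Y)-a|\,dx\le\beta(Y). \tag{10}
$$
If $K'=K$, then $|F(Y)|=|\int_K\chi\,(p(\cdot,Y)-a)|\le\beta(Y)$, and (9) holds. If $K'\ne K$, then Lemma 2.1 and (10) give
$$
\begin{aligned}
\int_{K\cap W_1(Y)}p(x,Y)\,dx&\le a\operatorname{vol}\big(K\cap W_1(Y)\big)+\beta(Y)\\
&\le\frac nN\,a\operatorname{vol}K'+\beta(Y)\le\frac nN\int_Kp(x,Y)\,dx+2\beta(Y).
\end{aligned}
$$
Since $|F(Y)|\le\int_Kp(x,Y)\,dx$, inequality (9) holds in this case too.

We integrate (9) over $Y$. The first term contributes at most $(n+1)/N$ by Lemma 4.2, and the second at most $n/N$. By (7) and (4), the third contributes at most
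$$
19008\,N^2(n+1)^{11/2}\sqrt{\frac{Nn\ln(R/r)}T}\le\frac{19008\,N^2(n+1)^{11/2}}{20000\,N^3(n+1)^{9/2}}\le\frac{n+1}N .
$$
The total is at most $3(n+1)/N\le\eta$. □

### 4.2 Complexity analysis

We now state the main result. A piece $f_i$ is called *$\lambda$-strongly convex* if $f_i-\frac\lambda2\|\cdot\|^2$ is convex.

**Theorem 4.2** *Suppose that Assumption A holds, and put $\Lambda:=\ln\big(4nmLR/(\varepsilon\delta)\big)$. Algorithm 2 uses*
$$
\mathcal O\big(n^{18}m^9\delta^{-8}\Lambda^3\big) \tag{11}
$$
*evaluations of $f$, and its number of other operations is at most $\mathcal O(n)$ times this bound. Its output satisfies $f(\hat x)\le f(x_0)+\varepsilon$. With probability at least $1-\delta$, both of the following statements hold:*

*a) The point $\hat x$ is an $\varepsilon$-regional minimizer of $f$.*

*b) If all pieces are $\lambda$-strongly convex, then $\hat x$ is $(\rho,\theta)$-stationary for all $\rho,\theta>0$ such that $\varepsilon\le\min\{\lambda\rho^2/32,\ \rho\theta/2\}$.*

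*Proof* The method uses at most $1+(Jq+1)T$ evaluations, and each stretch move takes $\mathcal O(n)$ operations. By (3)–(5),
$$
J=\mathcal O(nm\Lambda),\qquad q=\mathcal O(m\delta^{-1}\Lambda),\qquad T=\mathcal O(n^{17}m^7\delta^{-7}\Lambda).
$$
This proves the cost bounds. Also, $f(\hat x)\le\ell_k\le f(x_0)+\varepsilon$ at the last iteration $k$.

Conditionally on the past, let $\mu_k$ be the law of one sample at iteration $k$. Let $t_k$ be the least number $t$ with $\mu_k(\{f\le t\})\ge\eta$. The conditional probability that $f(x_{k+1})>t_k$ is at most $(1-\eta)^q\le\delta/(2J)$. Hence, with probability at least $1-\delta/2$, we have $f(x_{k+1})\le t_k$ at every iteration performed. We work on this event.

By (6), Theorem 4.1 applies to $\mu_k$. Let $K\subset S_k$ be any convex body with $\mu_k(K)\ge6\eta$, and let $A\subset K$ be any compact set with $\operatorname{vol}A\ge\frac13\operatorname{vol}K$. Then $\mu_k(A)\ge2\eta-\eta=\eta$, and consequently
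$$
f(x_{k+1})\le\max_Af. \tag{12}
$$

The compact convex sets $K_{k,i}:=\{f_i\le\ell_k\}$, $i\in I$, have union $S_k$. Call $i$ *heavy* at iteration $k$ if $\mu_k(K_{k,i})\ge6\eta$. Since $6\eta m=\delta/2<1$, a heavy index exists. If $i$ is heavy, then $K_{k,i}$ has positive volume and contains a minimizer $x_i^*$ of $f_i$. The subset
$$
A:=\frac1{n+1}x_i^*+\frac n{n+1}K_{k,i}
$$
has relative volume $(n/(n+1))^n>1/3$ in $K_{k,i}$. Using (12), the inequality $f\le f_i$ and the convexity of $f_i$, we obtain
$$
f(x_{k+1})\le\ell_k-\frac{\ell_k-f_i^*}{n+1}\qquad\text{for every heavy }i. \tag{13}
$$

We next count the *decreasing* iterations, namely those with $f(x_{k+1})\le f(x_k)-\sigma$. At such an iteration, write $\ell_{k+1}=f(x_{k+1})+\sigma$ and let $i$ be heavy. Then
$$
\ell_k-\ell_{k+1}\ge\sigma,\qquad\ell_k-\ell_{k+1}\ge\frac{\ell_k-f_i^*}{n+1}-\sigma .
$$
Add twice the first inequality to the second and recall that $(n+1)\sigma=\varepsilon/2$. For $G_{k,i}:=\ell_k-f_i^*+\varepsilon/2$, this gives
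$$
G_{k+1,i}\le\Big(1-\frac1{3(n+1)}\Big)G_{k,i}.
$$
The quantity $G_{k,i}$ does not increase at the other decreasing iterations, and $G_{k,i}\ge\varepsilon/2$ whenever $i$ is heavy. Moreover, if $i$ is ever heavy, then $x_i^*\in B(x_0,R)$. In that case $f_i^*\ge f(x_i^*)\ge f(x_0)-LR$, and so $G_{0,i}\le2LR$. Thus each index is heavy in at most $1+3(n+1)\ln(4LR/\varepsilon)$ decreasing iterations. By (5), there are fewer than $J$ decreasing iterations. The last iteration $k$ is therefore not decreasing, that is,
$$
f(x_{k+1})>\ell_k-2\sigma. \tag{14}
$$
Combining (13) and (14) yields
$$
\ell_k-f_i^*<2(n+1)\sigma=\varepsilon\qquad\text{for every heavy }i. \tag{15}
$$

The output $\hat x$ is a fresh sample from $\mu_k$. With conditional probability at least $1-6\eta m=1-\delta/2$, it belongs to no $K_{k,i}$ with $i$ not heavy. Assume this as well, so that the total failure probability is at most $\delta$. If $i\in I(\hat x)$, then $f_i(\hat x)=f(\hat x)\le\ell_k$, so $\hat x\in K_{k,i}$ and $i$ is heavy. Now (15) proves (a).

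To prove (b), fix $i\in I(\hat x)$. By strong convexity and (15), every point of $K_{k,i}$ is within $\sqrt{2\varepsilon/\lambda}\le\rho/4$ of $x_i^*$. Hence $K_{k,i}\subset B(\hat x,\rho/2)$. Suppose that $\hat x$ is not $(\rho,\theta)$-stationary. By separation, there is a unit vector $v$ such that $g^\top v\le-\theta$ for all $g\in\partial^cf(y)$ and all $y\in B(\hat x,\rho)$. Theorem 2.1 then gives
$$
f(y+tv)\le\ell_k-\theta t,\qquad\forall y\in K_{k,i},\quad\forall t\in[0,\rho/2].
$$
Thus $K:=K_{k,i}+[0,\rho/2]v$ is a convex body contained in $S_k$, and $\mu_k(K)\ge6\eta$. Put $A:=K_{k,i}+[\rho/4,\rho/2]v$. Since $K$ is the union of $A$ and a translate of $A$, we have $\operatorname{vol}A\ge\frac12\operatorname{vol}K$. By (12),
$$
f(x_{k+1})\le\ell_k-\frac{\rho\theta}4\le\ell_k-\frac\varepsilon2\le\ell_k-2\sigma,
$$
which contradicts (14). □

**Remark 4.1** The cost bound and item (a) use only two properties of the pieces: their sublevel sets are closed and convex, and the convexity inequality holds on segments ending at a minimizer. They therefore also hold for piecewise star-convex functions in the sense of [11] that are quasiconvex on each region.

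## 5 Applications

A single proximal term removes the strong convexity hypothesis from Theorem 4.2(b). Its coefficient can be very small, because it enters the cost only through a logarithm.

**Corollary 5.1** *Suppose that Assumption A holds, and let $0<\rho\le R$ and $0<\theta\le L$. From function values alone, one can compute a point $\hat x$ with $f(\hat x)\le f(x_0)+\varepsilon$ that, with probability at least $1-\delta$, is both an $\varepsilon$-regional minimizer and a $(\rho,\theta)$-stationary point of $f$. The cost is as in Theorem 4.2, with*
$$
\Lambda=\ln\Big(\frac{4nm}\delta\cdot\frac{LR}\varepsilon\cdot\frac R\rho\cdot\frac L\theta\Big).
$$

*Proof* Define
$$
\lambda:=\min\Big\{\frac\varepsilon{R^2},\frac\theta{4R}\Big\},\qquad\varepsilon':=\min\Big\{\frac\varepsilon2,\frac{\lambda\rho^2}{32},\frac{\rho\theta}4\Big\},\qquad\varphi:=f+\frac\lambda2\|\cdot-x_0\|^2 .
$$
The pieces $\varphi_i:=f_i+\frac\lambda2\|\cdot-x_0\|^2$ are $\lambda$-strongly convex and give the same sets $I(x)$. Since $\varphi\ge f$ and $\varphi(x_0)=f(x_0)$, the function $\varphi$ satisfies Assumption A with $2L$ and $\varepsilon'$ in place of $L$ and $\varepsilon$. Apply Algorithm 2 to $\varphi$. Theorem 4.2 gives the stated cost and $f(\hat x)\le\varphi(\hat x)\le f(x_0)+\varepsilon'$.

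Assume that items (a) and (b) of that theorem hold for $\varphi$. For $i\in I(\hat x)$, the set $\{f_i\le f(x_0)+\varepsilon\}$ is nonempty, closed and contained in $B(x_0,R)$. It therefore contains a minimizer $x_i^*$ of $f_i$, and
$$
f(\hat x)\le\varphi(\hat x)\le\varphi_i(x_i^*)+\varepsilon'\le f_i^*+\frac{\lambda R^2}2+\frac\varepsilon2\le f_i^*+\varepsilon .
$$
Furthermore, $\hat x$ is $(\rho,\theta/2)$-stationary for $\varphi$. For $y\in B(\hat x,\rho)\subset B(x_0,2R)$, we have $\partial^c\varphi(y)=\partial^cf(y)+\lambda(y-x_0)$ and $\|\lambda(y-x_0)\|\le\theta/2$. Hence $\hat x$ is $(\rho,\theta)$-stationary for $f$. □

When the minimizers are interior to their regions, which is the situation in which [11] obtains local optimality, the output approximates an actual local minimizer.

**Corollary 5.2** *Let $f$ be as in Example 3.1 and satisfy Assumption A. With probability at least $1-\delta$, the output of Algorithm 2 has the following properties:*

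*a) If $f$ has the same infimum on every region, then $f(\hat x)\le\min_{\mathbb R^n}f+\varepsilon$.*

*b) If the minimum of $f$ on each region is attained at an interior point of that region, then $0\le f(\hat x)-f(x^*)\le\varepsilon$ for some local minimizer $x^*$ of $f$. If, in addition, $f$ is $\lambda$-strongly convex on each region, then $\|\hat x-x^*\|\le\sqrt{2\varepsilon/\lambda}$.*

*Proof* Choose $i$ with $\hat x\in\mathcal C_i$. Theorem 4.2(a) gives $f(\hat x)\le f_i^*+\varepsilon$, which proves (a). For (b), take $x^*\in\operatorname{int}\mathcal C_i$ with $f(x^*)=f_i^*$. This point is a local minimizer. In the strongly convex case, $\frac\lambda2\|\hat x-x^*\|^2\le f(\hat x)-f(x^*)$. □

## 6 A lower bound for local minimizers

Corollary 5.2(b) fails without a hypothesis on the location of the minimizers. The construction below hides a descent direction in a narrow cone, as is done for general Lipschitz functions in [17]; see also [16]. Here the cone is an orthant, so $n+1$ convex regions suffice.

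**Proposition 6.1** *Let $n\ge2$. For $s\in\{-1,1\}^n$, define*
$$
f_s(x):=\|x\|_\infty-2\min\Big\{1,\max\big\{0,\min_js_jx_j\big\}\Big\}.
$$
*Each $f_s$ satisfies Assumption A with $m=n+1$, $x_0=0$, $L=3$, $R=3\sqrt n$ and any $\varepsilon\in(0,1]$. Its only local minimizer is $s$. There are oracles returning the value and one Clarke subgradient for which the following holds. Any randomized algorithm that, for every $s$, finds with probability at least $1/2$ a point $x$ with*
$$
\|x-s\|<1\qquad\text{or}\qquad f_s(x)<f_s(s)+1 \tag{16}
$$
*makes at least $2^{n-1}-1$ queries in the worst case.*

*Proof* Let $O_s:=\{x:s_jx_j>0\ \text{for all }j\}$. The function $f_s$ is $3$-Lipschitz and satisfies $f_s\ge\|\cdot\|_\infty-2$. On each half-space $\{s_jx_j\le0\}$ it equals $\|\cdot\|_\infty$, with unique minimizer $0$. On the closure of $O_s$ it equals the convex function $\|x\|_\infty-2\min\{1,\min_js_jx_j\}$, with unique minimizer $s$ and value $-1$. This verifies Assumption A. Since $0$ also lies in the closure of $O_s$, Proposition 3.1 shows that $s$ is the only local minimizer.

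At $x\notin O_s$, let the oracle return $\|x\|_\infty$ and $g(x):=\operatorname{sign}(x_k)e_k$. Here $k$ is the first index maximizing $|x_k|$, and $\operatorname{sign}(0):=1$. We check that $g(x)\in\partial^cf_s(x)$. If some $s_jx_j<0$, then $f_s=\|\cdot\|_\infty$ near $x$ and the inclusion is clear. Otherwise, $x_j=0$ for some $j\ne k$. For every $t>0$, the function $f_s$ is then affine with gradient $g(x)$ near $x+t(2g(x)-s_je_j)$. Letting $t\downarrow0$ gives the inclusion.

Suppose that the algorithm makes at most $\kappa$ queries. Fix its random choices and answer every query $x$ by $(\|x\|_\infty,g(x))$. Its queries and output meet at most $\kappa+1$ of the disjoint orthants $O_s$. For every other $s$, this is a valid run on $f_s$ whose output lies outside $O_s$ and hence violates (16). The success probability for a uniformly random $s$ is therefore at most $(\kappa+1)2^{-n}$. □

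## 7 Final remark

Piecewise convexity can be exploited in polynomial time without knowing or learning the partition. Function values suffice to reach regional minimality and Goldstein stationarity at a cost polynomial in the number of digits, whereas approaching an exact local minimizer can take exponentially many queries.

The exponents in (11) are large and have not been optimized. The dependence on $1/\delta$ is polynomial, and the bound is not useful for models with exponentially many regions. We make no claim of practical efficiency, and the stretch move has been observed to converge slowly in high dimension [14].

We have not settled the question for the full piecewise star-convex class of [11]. Remark 4.1 covers the functions that are also quasiconvex on each region. Without that property, a move toward another walker in the same region can leave the sublevel set, and Lemma 2.2 no longer applies. The case of one star-convex region is solved in [18]. Whether $m$ unknown star-convex regions admit a bound polynomial in $n$, $m$ and $\log(1/\varepsilon)$ remains open.

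## References

1. G. Acosta and R. G. Durán. An optimal Poincaré inequality in $L^1$ for convex domains. *Proc. Amer. Math. Soc.*, 132(1):195–202, 2004.
2. B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *J. Comput. System Sci.*, 74(1):97–114, 2008.
3. K. Balasubramanian, S. Chewi, M. A. Erdogdu, A. Salim, and S. Zhang. Towards a theory of non-log-concave sampling: first-order stationarity guarantees for Langevin Monte Carlo. *Conference on Learning Theory*, 2022.
4. D. Bertsimas and S. Vempala. Solving convex programs by random walks. *J. ACM*, 51(4):540–556, 2004.
5. X. Cheng, B. Wang, J. Zhang, and Y. Zhu. Fast conditional mixing of MCMC algorithms for non-log-concave distributions. *Advances in Neural Information Processing Systems*, 2023.
6. F. H. Clarke. *Optimization and Nonsmooth Analysis.* Wiley, 1983.
7. K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM*, 42(2):488–499, 1995.
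8. T. M. Cover and J. A. Thomas. *Elements of Information Theory.* Wiley, second edition, 2006.
9. D. Davis, D. Drusvyatskiy, Y. T. Lee, S. Padmanabhan, and G. Ye. A gradient sampling method with complexity guarantees for Lipschitz functions in high and low dimensions. *Advances in Neural Information Processing Systems*, 2022.
10. Y. Ding and Y. Yuan. Exponential deterministic query complexity of Goldstein stationarity. *arXiv preprint arXiv:2609.38082*, 2026.
11. O. P. Ferreira, M. L. N. Gonçalves, and J. G. Melo. Inexact proximal point method for piecewise-star-convex function. Preprint, 2026.
12. D. Fortin and I. Tsevendorj. Piecewise-convex maximization problems: algorithm and computational experiments. *J. Glob. Optim.*, 24(1):61–77, 2002.
13. J. Goodman and J. Weare. Ensemble samplers with affine invariance. *Commun. Appl. Math. Comput. Sci.*, 5(1):65–80, 2010.
14. D. Huijser, J. Goodman, and B. J. Brewer. Properties of the affine invariant ensemble sampler's 'stretch move' in high dimensions. *arXiv preprint arXiv:1509.02230*, 2015.
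15. S. Kong and A. S. Lewis. The cost of nonconvexity in deterministic nonsmooth optimization. *arXiv preprint arXiv:2210.00652*, 2022.
16. G. Kornowski, S. Padmanabhan, and O. Shamir. On the hardness of meaningful local guarantees in nonsmooth nonconvex optimization. *arXiv preprint arXiv:2409.10323*, 2024.
17. G. Kornowski and O. Shamir. Oracle complexity in nonsmooth nonconvex optimization. *arXiv preprint arXiv:2104.06763*, 2021.
18. J. C. H. Lee and P. Valiant. Optimizing star-convex functions. *IEEE Symposium on Foundations of Computer Science*, 2016.
19. Y. T. Lee, A. Sidford, and S. S. Vempala. Efficient convex optimization with membership oracles. *Conference on Learning Theory*, 2018.
20. K. Liu, S. Mohanty, P. Raghavendra, A. Rajaraman, and D. X. Wu. Locally stationary distributions: a framework for analyzing slow-mixing Markov chains. *arXiv preprint arXiv:2405.20849*, 2024.
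21. F. V. Louveaux. Piecewise convex programs. *Math. Program.*, 15(1):53–62, 1978.
22. N. R. Patel, R. L. Smith, and Z. B. Zabinsky. Pure adaptive search in Monte Carlo optimization. *Math. Program.*, 43:317–328, 1989.
23. S. S. Vempala and A. Wibisono. The geometry of efficient nonconvex sampling. *arXiv preprint arXiv:2603.25622*, 2026.
24. J. Zhang, H. Lin, S. Jegelka, S. Sra, and A. Jadbabaie. Complexity of finding stationary points of nonconvex nonsmooth functions. *International Conference on Machine Learning*, 2020.
25. Z. Zhang and S. Sra. Linearly convergent algorithms for nonsmooth problems with unknown smooth regions. *arXiv preprint arXiv:2507.19465*, 2025.
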